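# Lempel-Ziv entropy estimators: a uniform central limit theorem with sharp mixing exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lempel-Ziv entropy estimators $\hat H_{n,k}$ and $\tilde H_{n,k}$, which Gao, Kontoyiannis and Bienenstock applied to spike trains, combine $k$ match-lengths from a sliding window of length $n$. Their consistency theorem gives no rate. We analyze the error for stationary finite-alphabet processes with positive entropy and $\beta$-mixing coefficients $O(g^{-a})$.

1) If $a>1$ for $\tilde H_{n,k}$, or $a>3$ for $\hat H_{n,k}$, the suitably centered estimator obeys a central limit theorem as $n\to\infty$, with explicit variance and uniformly over all $k\ge1$.

2) Both exponents are sharp for this uniform statement: it fails for renewal spike trains with $a=1$ and $a=3$, respectively.

3) If $a>2$, both centerings are within $O(1/\log n)$ of the entropy, and we find the coefficients of $1/\log n$ in logarithmic average.

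These results yield a match-length estimator that is consistent for every stationary ergodic finite-alphabet process, and whose bias is $o(1/\log n)$ under the assumptions of 3).

## 1 Introduction

A spike train may have memory far longer than any word whose frequency can be counted reliably. This makes it attractive to estimate its entropy from match-lengths, which require no choice of word length. Wyner and Ziv [20] and Ornstein and Weiss [17] showed that the longest match in a window of length $n$ grows like $(\log n)/H$, where $H$ is the entropy rate. Averages of match-lengths were proved consistent under a Doeblin condition in [14]; see also [19]. The main theorem of Gao, Kontoyiannis and Bienenstock [6], proved in detail in [7], concerns two such averages. It states that $\tilde H_{n,k}\ge\hat H_{n,k}$, that $\hat H_{n,k}$ is consistent under the Doeblin condition, and that $\tilde H_{n,k}$ is consistent for every stationary ergodic process on a finite alphabet.

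That theorem leaves the size of the error open. It is argued heuristically in [6][7] that the bias has order $1/\log n$ and the variance has order $1/k$. The closest rigorous results mostly concern a single match. Kontoyiannis [13] proved a central limit theorem for one match-length, assuming fast polynomial strong mixing and regularity of the conditional probabilities. Haydn [10] proved one for the log-likelihood under $\beta$-mixing alone, with an exponent larger than 8. Johnson [12] treated return times of non-overlapping blocks of independent symbols. Expansions of the mean depth of a suffix tree are known for memoryless and Markov sources [11][5].

Averages are harder, because overlapping windows link match-lengths up to $n$ positions apart, even for independent data. Here we give a second-order version of each part of the theorem in [6], for finite-alphabet processes with positive entropy and polynomial $\beta$-mixing. The central limit theorem places no restriction on $k$. It covers one match, the choice $k\approx(\log n)^2$ suggested in [6], the choice $k=n$ of [14], and all larger $k$. In this uniform sense the critical mixing exponent is 1 for $\tilde H_{n,k}$ and 3 for $\hat H_{n,k}$.

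## 2 The Methods

### 2.1 The Lempel-Ziv Estimators

Let $\{X_i\}_{i\in\mathbb Z}$ be a stationary process with values in a finite set $A$ and with entropy rate $H$. Logarithms are natural, and $X_i^j=(X_i,\dots,X_j)$. Throughout, $u=\log n$. Define
$$L_i^n=1+\max\{\ell\ge0: X_i^{i+\ell-1}=X_j^{j+\ell-1}\text{ for some } i-n\le j\le i-1\},$$
$$\hat H_{n,k}=\Big[\frac1k\sum_{i=1}^k\frac{L_i^n}{u}\Big]^{-1},\qquad \tilde H_{n,k}=\frac1k\sum_{i=1}^k\frac{u}{L_i^n}.$$
The natural centerings are $\hat h_n=u/EL_0^n$ and $\tilde h_n=E[u/L_0^n]$.

Let $\beta(g)$ be the total variation distance between the law of $(X_{-\infty}^0,X_g^\infty)$ and the product of its two marginals. Our assumption is
$$H>0\quad\text{and}\quad\beta(g)=O(g^{-a}).\tag{M$_a$}$$
For a word $w$ of probability $P(w)$, put $I(w)=-\log P(w)$, and let $I_\ell=I(X_0^{\ell-1})$. Set $\mu=u/H$, $m=\lfloor\mu\rfloor$ and
$$V_{n,k}=\frac1{\max(k,m)}\Big(1-\frac{\min(k,m)^2-1}{3km}\Big).$$

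**Theorem 1** *Assume (M$_a$) with $a>1$. Then $\sigma^2=\lim_\ell \mathrm{Var}(I_\ell)/\ell$ exists and is finite. As $n\to\infty$:*

*(i) $u(\tilde h_n-\hat h_n)\to\sigma^2$. If $k/u\to\infty$, then also $u(\tilde H_{n,k}-\hat H_{n,k})\to\sigma^2$ in probability.*

*(ii) If $a>3$, then for every choice of $k=k_n\ge1$,*
$$\frac{\hat H_{n,k}-\hat h_n}{\sqrt{V_{n,k}}}\Rightarrow N(0,\sigma^2),\qquad \frac{E(\hat H_{n,k}-\hat h_n)^2}{V_{n,k}}\to\sigma^2 .$$

*(iii) For every $a>1$, the conclusions of (ii) hold with $\tilde H_{n,k}$ and $\tilde h_n$ in place of $\hat H_{n,k}$ and $\hat h_n$.*

For $a>0$, let $\mathcal R_a$ be the stationary binary renewal process in which a spike (the symbol 1) has probability $(a+1)/(j+a+1)$ when the previous spike was $j$ steps earlier.

**Theorem 2** *The process $\mathcal R_a$ satisfies (M$_a$). Fix any $n\ge2$ and any constants $c_k$. As $k\to\infty$:*

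*(i) For $\mathcal R_3$, $\sqrt k\,|\hat H_{n,k}-c_k|\to\infty$ in probability.*

*(ii) For $\mathcal R_1$, $\sqrt k\,|\tilde H_{n,k}-c_k|\to\infty$ in probability.*

Since $k_n$ is arbitrary, the convergence in Theorem 1(ii) and (iii) is uniform in $k$. Theorem 2 shows that this uniformity fails at the two boundary exponents, whatever centering is used. It does not exclude weaker conditions for a particular sequence $k_n$.

Condition (M$_a$) holds with every $a$ for positive-entropy functions of irreducible aperiodic finite Markov chains. It does not require the Doeblin condition, which every $\mathcal R_a$ violates. It is not implied by the hypotheses of [6], however, so the stronger conclusions come with an additional assumption.

*Proof Outline.* We compare $L_i^n$ with the length at which the word starting at $i$ first has probability below $1/n$. That length is essentially local, and it is close to a martingale. The difference is not local, but it changes little when the words meeting a given block are erased. A multiscale variance inequality then shows that its fluctuations are negligible. Full proofs are in Sections 3 and 4.

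### 2.2 Bias and Variance

Let $\gamma$ be Euler's constant, let $\mathcal E=\lim_\ell(EI_\ell-\ell H)$ be the excess entropy, and put
$$\kappa=H(\gamma-\mathcal E+H/2).$$
The *logarithmic average* of a sequence $b_n$ is $\lim_{x\to\infty}x^{-1}\int_1^x b_{\lfloor e^v\rfloor}\,dv$.

**Theorem 3** *Assume (M$_a$) with $a>2$. Then $\mathcal E$ is finite, and:*

*(i) The sequences $u(\hat h_n-H)$ and $u(\tilde h_n-H)$ are bounded.*

*(ii) Their logarithmic averages are $-\kappa-\sigma^2/2$ and $-\kappa+\sigma^2/2$, respectively.*

*(iii) With probability one, $\sup_{k\ge u^4}|\tilde H_{n,k}-H|=O(1/u)$. If $a>3$, the same holds for $\hat H_{n,k}$.*

For example, suppose that $a>2$, $\sigma>0$, $k/u\to\infty$ and $k/u^2\to0$. Theorems 1 and 3 then give confidence intervals without resampling:
$$\frac{\sqrt k\,(\tilde H_{n,k}-H)}{\sqrt{u(\tilde H_{n,k}-\hat H_{n,k})}}\Rightarrow N(0,1).$$
The leading bias can also be cancelled by combining window lengths. Define
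$$\check H_{n,k}=96\int_{1/2}^1 s\,(s-\tfrac34)\,\tilde H_{\lfloor n^s\rfloor,k}\,ds .$$

**Corollary 1** *For every stationary ergodic process on a finite alphabet, $\check H_{n,k}\to H$ with probability one as $n,k\to\infty$. Under (M$_a$) with $a>2$, $E\check H_{n,k}=H+o(1/u)$. If in addition $k/u\to\infty$, then*
$$\Big\|\check H_{n,k}+\frac1k\log P(X_1^k)\Big\|_2=o\big(u^{-1}+k^{-1/2}\big).$$

## 3 Fluctuations of the Estimators

In this section (M$_a$) holds with $a>1$, and $n$ is large. We fix $a'<a$, close enough to $a$ that it exceeds each of the numbers 1, 2, 3 that $a$ exceeds. Constants $C$ do not depend on $n$ or $k$.

Let $\mathcal F_t=\sigma(X_{-\infty}^t)$. The expected total variation distance between the conditional law of $X_g^\infty$ given $\mathcal F_0$ and its unconditional law is $\beta(g)$. Hence, if $Y$ is a function of $X_g^\infty$ and $|Y|\le c$,
$$\|E[Y|\mathcal F_0]-EY\|_p\le2c\,\beta(g)^{1/p}.\tag1$$

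We use two known results. Let $Y_1,Y_2,\dots$ be a centered stationary sequence adapted to a stationary filtration $(\mathcal G_j)$, with partial sums $\Sigma_j$. For $p\ge2$, put
$$\delta_p=\|Y_1\|_p+\sum_{j\ge1} j^{-3/2}\|E[\Sigma_j|\mathcal G_0]\|_p.$$
Peligrad, Utev and Wu [18] proved that, with $C_p$ depending only on $p$,
$$\big\|\max_{j\le N}|\Sigma_j|\big\|_p\le C_p\,\delta_p\sqrt N.\tag2$$
Gordin and Peligrad [9], extending [15], proved that if $\delta_2<\infty$, there is a $(\mathcal G_j)$-martingale $M_j$ with stationary square-integrable differences such that
$$\big\|\max_{j\le N}|\Sigma_j-M_j|\big\|_2=o(\sqrt N).\tag3$$

### 3.1 The Log-Likelihood

Let $f_j=-\log P(X_j|\mathcal F_{j-1})$ and $S_\ell=f_0+\dots+f_{\ell-1}$, so that $Ef_j=H$. Put $J_N=\max_{\ell\le N}|I_\ell-S_\ell|$ and $J=\sup_NJ_N$. We will use the elementary fact that the negative log-probability of $N$ symbols, under any conditioning, exceeds $N\log|A|+t$ with probability at most $e^{-t}$.

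**Lemma 1** *(a) $P(J>t)\le Ct^{-a}$.*

*(b) For $p<2a$, $\|\max_{\ell\le N}|I_\ell-\ell H|\|_p\le C\sqrt N$. In particular, $P(I_\ell\le H\ell/2)\le C\ell^{-a'}$.*

*(c) There are stationary ergodic square-integrable $(\mathcal F_j)$-martingale differences $\xi_j$ such that $M_\ell=\xi_0+\dots+\xi_{\ell-1}$ satisfies $\|\max_{\ell\le N}|I_\ell-\ell H-M_\ell|\|_2=o(\sqrt N)$. Thus $\sigma^2=E\xi_0^2$.*

*Parts (b) and (c) also hold with $S_\ell$ in place of $I_\ell$.*

*Proof.* The likelihood ratio $e^{S_\ell-I_\ell}$ is a nonnegative supermartingale starting at 1. Therefore $P(\sup_\ell(S_\ell-I_\ell)>t)\le e^{-t}$.

For the other direction, let $F=\{\sup_\ell(I_\ell-S_\ell)>t\}$. Let $P'$ be the law under which $X_{-\infty}^{-1}$ and $X_0^\infty$ are independent, with their original marginals. Under $P'$, $e^{I_\ell-S_\ell}$ is a martingale, so $P'(F)\le e^{-t}$.

Let $F'$ be the event that some $z\in A^g$ satisfies both $P(X_0^{g-1}=z|X_g^\infty)\ge e^{-t/2}$ and $(X_{-\infty}^{-1},z,X_g^\infty)\in F$. This event does not involve $X_0^{g-1}$, and
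$$P(F)\le P(F')+|A|^ge^{-t/2},\qquad P(F')\le P'(F')+\beta(g),\qquad P'(F')\le e^{t/2}P'(F).$$
Taking $g=\lfloor t/(4\log|A|)\rfloor$ proves (a).

Next, let $t_l=\min(2^l-1,N)$ and write $I_N=\sum_lY_l$, where
$$Y_l=-\log P\big(X_{t_l}^{t_{l+1}-1}\,\big|\,X_{t_{l+1}}^{N-1}\big).$$
The variable $Y_l$ is a function of $X_{2^l-1}^\infty$. Its excess over $2^l(1+\log|A|)$ has $L^p$ norm at most $Ce^{-2^l/p}$. Applying (1) to the truncated variables gives
$$\|E[S_N-NH|\mathcal F_{-1}]\|_p\le2\|J_N\|_p+C\sum_{l:\,2^l\le N}2^{l(1-a/p)}.\tag4$$
Take $\max(2,a)<p<2a$. Since $J_N\le\min(J,\max(I_N,S_N))$, part (a) gives $\|J_N\|_p\le CN^{1-a/p}$. So (4) is $O(N^{1-a/p})$, and $1-a/p<1/2$. Now (2) and (3) prove (b) and (c) for $S_\ell$, and the bound on $J_N$ transfers them to $I_\ell$. □

### 3.2 A Single Match-Length

Write $L_i^{-,r}=L_i^r$, and define $L_i^{+,r}$ in the same way with $i+1\le j\le i+r$. Let
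$$\tau_i(v)=\min\{\ell\ge0:I(X_i^{i+\ell-1})>v\}.$$
Set $\ell_0=\lfloor u/(4\log|A|)\rfloor$, $K=\lceil4\mu\rceil$, and $\tau_i^*=\max(\ell_0,\tau_i(u)\wedge K)$. We write $L_i=L_i^n$ and omit the subscript when $i=0$.

The tail bounds below adapt the recurrence argument of [20] and the conditioning on the infinite past used in [13]. For any word $w$,
$$P(X_0^{|w|-1}=w,\ L^{+,r}\le|w|)=P(X_0^{|w|-1}=w,\ L^{-,r}\le|w|)\le1/r.\tag5$$
Indeed, both probabilities equal $\pi_{r+1}-\pi_r$, where $\pi_r$ is the probability that $w$ starts somewhere among $r$ given consecutive positions. The bound holds because $r+1$ consecutive translates of either event are disjoint.

Given $\mathcal F_{-1}$, a match at offset $d$ forces the matched word to be a prefix of the periodic continuation of $X_{-d}^{-1}$. So at most $r$ words of any prefix-free set can be matched in a window of length $r$. Apply this to the possible values of $X_0^{\tau(\log r+t)-1}$. On $\{J\le t/2\}$, the realized word has conditional probability at most $e^{-t/2}/r$. Hence
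$$P\big(L^{\pm,r}>\tau(\log r+t)\big)\le e^{-t/2}+P(J>t/2)\le Ct^{-a},\tag6$$
where (5), summed over the prefix-free set, handles the forward window. The same argument for words of a fixed length $\ell\ge K$ gives
$$P(L^{\pm,n}>\ell)\le P(S_\ell\le H\ell/2)+ne^{-H\ell/2}\le C\ell^{-a'}.\tag7$$
Let $\Lambda$ denote any of the five variables $\tau(u)$, $L^{\pm,n}$, $L^{\pm,\lfloor n/3\rfloor}$. Counting words of length $\ell_0$, and using (5) for the match-lengths, gives
$$P(\Lambda\le\ell_0)\le Cn^{-3/4}.\tag8$$

To treat both estimators together, put $\rho(x)=(x-\mu)^2/x$ and $\psi(x)=x-\rho(x)=2\mu-\mu^2/x$. Then
$$\frac ux=H-\frac{H^2}u\big(\psi(x)-\mu\big).\tag9$$
From now on $\phi$ is either $\psi$ or the identity. When it is the identity, we assume $a>3$.

**Lemma 2** *The variables $(\Lambda\wedge K-\mu)^2/u$ are uniformly integrable. Each of $\Lambda\wedge K$, $\tau^*$, $\phi(\tau^*)$ and $\phi(L)$ is within $o(\sqrt u)$ of $\mu-M_m/H$ in $L^2$.*

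*Proof.* Let $\ell=\Lambda\wedge K$, and let $T$ be the least integer $t\ge0$ with $\tau(u-t)\wedge K\le\ell\le\tau(u+t)$. At most $Ke^{u-t}$ words shorter than $K$ have $I(w)\le u-t$. So (5) and (6) give $P(T>t)\le C(t^{-a}+ue^{-t})$, and hence $\|T\wedge u\|_2=o(\sqrt u)$.

By definition, $I_{\ell-1}\le u+T$, and either $\ell=K$ or $I_\ell>u-T$. Since also $|\ell-\mu|\le Cu$,
$$|\ell-\mu|\le C\big(1+T\wedge u+\max_{j\le K}|I_j-jH|\big).$$
Lemma 1(b) with $p>2$ gives uniform integrability. In particular, $P(\ell=K)\to0$ and $\ell-m=O_P(\sqrt u)$.

By Doob's inequality, $\max_{|j-m|\le u^{2/3}}|M_j-M_m|=o_P(\sqrt u)$. The inequalities for $I_{\ell-1}$ and $I_\ell$, with Lemma 1(c), now give $\ell H+M_m=u+o_P(\sqrt u)$. By Lemma 1, $M_m^2/u$ is uniformly integrable too, so this estimate holds in $L^2$.

By (8), raising values below $\ell_0$ to $\ell_0$ changes $\Lambda\wedge K$ and $\phi(\Lambda\wedge K)$ by $o(1)$ in $L^2$. On $[\ell_0,K]$ we have $\rho(x)\le C(x-\mu)^2/u\le C|x-\mu|$. Evaluated at the truncated variable, $\rho$ is therefore $O_P(1)$, and it is $o(\sqrt u)$ in $L^2$ by uniform integrability. Finally, (7) gives $\|\phi(L)-\phi(L\wedge K)\|_2\le Cu^{1-a'/2}=o(\sqrt u)$ for both choices of $\phi$. □

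### 3.3 Erasing a Block

The next lemma is in the spirit of the Efron-Stein inequality [4]. Organizing the erasures by dyadic scale is what allows every exponent $a>1$.

Let $Y_i$ be the shifts of a function of the process. For each finite interval $B$, let $Y_i^B$ be a function of $\{X_t:t\notin B\}$, with $Y_{i+s}^{B+s}$ equal to the shift of $Y_i^B$ by $s$. Assume that all $Y_i$ and $Y_i^B$ are uniformly bounded and depend only on $X_{i-r}^{i+r}$, for some finite $r$. Put $\Delta^B=\sum_{i\in\mathbb Z}|Y_i-Y_i^B|$, and write sd for standard deviation.

**Lemma 3** *Suppose $\Delta^B\le\lambda|B|$ whenever $|B|\ge b$, for a constant $\lambda$ and an integer $b\ge1$. Then for all $k$,*
$$k^{-1/2}\,\mathrm{sd}\Big(\sum_{i=1}^kY_i\Big)\le b^{-1/2}\|\Delta^{(0,2b]}\|_2+C\lambda b^{(1-a)/2},$$
*where $C$ depends only on the mixing bound.*

*Proof.* Put $Z_s=\sum_{i=s+1}^{s+k}Y_i$ and $Z=Z_0$, and define $Z_s^B$ and $Z^B$ likewise. Each $i$ belongs to $k$ of these sums, so
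$$\sum_{s\in\mathbb Z}(Z_s-Z_s^B)^2\le k(\Delta^B)^2.\tag{10}$$
For an interval $D=(s,s+g]$, let $D^+=(s,s+2g]$ and $\Pi_D=E[\cdot|\mathcal F_{s+g}]-E[\cdot|\mathcal F_s]$. Disjoint intervals give mutually orthogonal projections.

Suppose $\mathbf z$ is an $\ell^2$-valued function of $(X_{-\infty}^s,X_{s+g+d}^\infty)$ with norm $|\mathbf z|\le c$. Then $\Pi_D\mathbf z$ is the integral of $\mathbf z$ against the difference of two conditional laws of $X_{s+g+d}^\infty$. The variation norm $\theta$ of that difference satisfies $\theta\le2$ and $E\theta\le4\beta(d)$. Hence
$$E|\Pi_D\mathbf z|^2\le8c^2\beta(d).\tag{11}$$

Let $g_l=2^lb$. Take nested partitions $\mathcal P_0,\dots,\mathcal P_R$ of $\mathbb Z$ into intervals of lengths $g_0,\dots,g_R$, and translate them all by an independent offset, uniform modulo $g_R$. A given interval of length $g_l$ then belongs to $\mathcal P_l$ with probability $1/g_l$. Norms below include the average over the offset.

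The remote past is trivial, so $Z-EZ=\sum_{D\in\mathcal P_l}\Pi_DZ$. Define
$$W_l=\sum_{D\in\mathcal P_l}\Pi_DZ^{D^+},$$
which converges in $L^2$ by (10). Orthogonality, stationarity and (10) give
$$\|Z-EZ-W_0\|_2^2\le\frac1b\sum_sE\big(Z_s-Z_s^{(0,2b]}\big)^2\le\frac kb\|\Delta^{(0,2b]}\|_2^2.$$

Let $D_*\in\mathcal P_{l+1}$ be the parent of $D\in\mathcal P_l$. Then $D^+\subset D_*^+$, and
$$W_l-W_{l+1}=\sum_{D\in\mathcal P_l}\Pi_D\big(Z^{D^+}-Z^{D_*^+}\big).$$
Translate each $D$ to $(0,g_l]$. For either position of the parent, the vector $\mathbf z=(Z_s^{D^+}-Z_s^{D_*^+})_s$ does not involve the symbols in $D^+$. By (10), its norm is at most $6\lambda g_l\sqrt k$. Thus (11) gives
$$\|W_l-W_{l+1}\|_2^2\le Ck\lambda^2g_l\,\beta(g_l).$$
The square roots of these bounds sum to at most $C\sqrt k\,\lambda b^{(1-a)/2}$.

Finally, keep $k$ and $r$ fixed and let $R\to\infty$. Intervals to the right of $k+r$ contribute nothing to $W_R$. Applying (11) to the others shows that $\|W_R\|_2^2=O(\sum_{q\ge1}\beta(qg_R))\to0$. □

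**Lemma 4** *Uniformly in $k$, $\ \mathrm{sd}\big(\sum_{i=1}^k[\phi(L_i)-\phi(\tau_i^*)]\big)=o(u\sqrt k)$.*

*Proof.* Write
$$\phi(L_i)-\phi(\tau_i^*)=\sum_{\ell\ge1}c_\ell\chi_{i,\ell},$$
where $c_\ell=\phi(\ell+1)-\phi(\ell)$ and $\chi_{i,\ell}=1\{L_i>\ell\}-1\{\tau_i^*>\ell\}$. Here $c_\ell$ is either 1 or $\mu^2/(\ell(\ell+1))$.

Whether $\tau_j^*>\ell$ depends only on the word $X_j^{j+\ell-1}$. Call that word *common* if it does, and *rare* otherwise. Call the pair $(j,\ell)$ *atypical* in either of two cases:

- the word is rare and has another occurrence within distance $n$ of $j$;
- the word is common and, on at least one side of $j$, has no other occurrence within distance $n/3$.

Let $B_\ell$ be the interval of starting points of length-$\ell$ words that meet $B$, so $|B_\ell|=|B|+\ell-1$. For $i\in B_\ell$, set $\chi_{i,\ell}^B=0$. For other $i$, define $\chi_{i,\ell}^B$ like $\chi_{i,\ell}$, but disallow matches that start in $B_\ell$. These variables do not involve the symbols in $B$. We claim that $\sum_i|\chi_{i,\ell}-\chi^B_{i,\ell}|\le2|B_\ell|$ always, and that
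$$\sum_i|\chi_{i,\ell}-\chi^B_{i,\ell}|\le2\,\#\{j\in B_\ell:(j,\ell)\text{ is atypical}\}\tag{12}$$
if $|B_\ell|\le n/3$ or $\ell\ge K$.

Each summand is 0 or 1. A change at $i\in B_\ell$ means that $(i,\ell)$ is atypical. A change at $i\notin B_\ell$ means that the word $w$ at $i$ occurs in its window, but only at points of $B_\ell$. Then $i$ is the first occurrence of $w$ to the right of $B_\ell$. So each word occurring in $B_\ell$ causes at most one such change, which proves the first bound.

Let $j\le j'$ be the first and last occurrences of this $w$ in $B_\ell$. If $w$ is rare, then $(j',\ell)$ is atypical, because $i-j'\le n$. If $w$ is common, then $\ell<K$, so we may assume $j'-j<n/3$. Every occurrence before $j$ is more than $n$ positions before $i$. Hence the gap before $j$ or the gap after $j'$ exceeds $n/3$, and one of $(j,\ell)$, $(j',\ell)$ is atypical. Different words give different pairs, which proves (12).

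We now apply Lemma 3 to $\sum_\ell c_\ell\chi_{i,\ell}$ over three ranges of $\ell$.

*Short words, $\ell<\ell_0$.* The weights sum to at most $Cu^2$. By (8), a pair is atypical with probability at most $Cn^{-3/4}$. With $b=\lceil n^{1/4}\rceil$ and $\lambda=Cu^2$, the bound in Lemma 3 is at most
$$Cu^2\big(b^{1/2}n^{-3/8}+b^{(1-a)/2}\big)=o(1).$$

*Intermediate words, $\ell_0\le\ell<K$.* Here $c_\ell\le C$. The number of atypical $\ell$ at a given position is at most $\sum_\Lambda|\Lambda\wedge K-\tau^*|$, evaluated at that position. By Lemma 2 this is $o(\sqrt u)$ in $L^2$. With $b=K$ and $\lambda=Cu$, we get $\|\Delta^{(0,2b]}\|_2=o(u^{3/2})$. The bound in Lemma 3 is $o(u)+Cu^{(3-a)/2}=o(u)$.

*Long words, $h\le\ell<2h$, for $h=K,2K,4K,\dots$.* Take $b=h$ and $\lambda=Cc_hh$. By (7) and (12), $\|\Delta^{(0,2h]}\|_2\le Cc_hh^{2-a'/2}$. The bound in Lemma 3 is therefore at most $Cc_hh^{(3-a')/2}$. For $\psi$ we have $c_h\le(\mu/h)^2$ and $a'>1$. For the identity we have $c_h=1$ and $a'>3$. In both cases the sum over $h$ is at most $Cu^{(3-a')/2}=o(u)$.

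The series over $h$ converges in $L^2$, because its terms are nonnegative and $\phi(L)\in L^2$. Adding the standard deviations finishes the proof. □

### 3.4 Proof of Theorem 1

Let $M_{i,m}=\xi_i+\dots+\xi_{i+m-1}$, and define
$$\Xi=\frac1{km}\sum_{i=1}^kM_{i,m}=\sum_j\omega_j\xi_j.$$
The weights $\omega_j$ form a trapezoid of height $1/\max(k,m)$, and direct summation gives $\sum_j\omega_j^2=V_{n,k}\asymp1/(k+u)$.

The probability vector $(\omega_j^2/V_{n,k})_j$ is unimodal, with entries at most $3/(2m)$. The mean ergodic theorem therefore gives $\sum_j\omega_j^2\xi_j^2/V_{n,k}\to\sigma^2$ in $L^1$, and stationarity gives Lindeberg's condition. By the martingale central limit theorem [16], $\Xi/\sqrt{V_{n,k}}\Rightarrow N(0,\sigma^2)$ along every sequence $k_n$. Its second moment is exactly $\sigma^2$, so its square is uniformly integrable along that sequence.

We next show that, uniformly in $k$,
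$$\Big\|\frac1k\sum_{i=1}^k\phi(L_i)-E\phi(L)+\frac mH\Xi\Big\|_2=o\big(u\sqrt{V_{n,k}}\big).\tag{13}$$
For $k\le K$, this follows from Lemma 2 and the triangle inequality.

For $k>K$, put $Y_i=\phi(\tau_i^*)-E\phi(\tau^*)+M_{i,m}/H$. This variable is $\mathcal F_{i+K-1}$-measurable, and $\|Y_i\|_2=o(\sqrt u)$ by Lemma 2. Since $|\phi(\tau^*)|\le Cu$ and the martingale part has zero conditional mean, (1) gives
$$\|E[Y_{qK}|\mathcal F_{K-1}]\|_2\le Cu^{1-a/2}(q-1)^{-a/2},\qquad q\ge2.$$
As $a>1$, the sequence $(Y_{qK})_{q\ge1}$, with filtration $\mathcal G_q=\mathcal F_{(q+1)K-1}$, has $\delta_2=o(\sqrt u)$. Split $\{1,\dots,k\}$ into residue classes modulo $K$, each with at most $2k/K$ elements. Applying (2) to each class gives $\|\sum_{i=1}^kY_i\|_2=o(u\sqrt k)$. With Lemma 4, this proves (13).

*Part (iii).* By (9) and (13) with $\phi=\psi$, uniformly in $k$,
$$\|\tilde H_{n,k}-\tilde h_n-\Xi\|_2=o\big(\sqrt{V_{n,k}}\big).\tag{14}$$
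Both conclusions follow.

*Part (ii).* Let $\bar L=k^{-1}\sum_{i=1}^kL_i$ and $F(x)=u/\max(x,\ell_0/2)$. If $\bar L<\ell_0/2$, then more than half of the $L_i$ are below $\ell_0$. By (8), this has probability at most $Cn^{-3/4}$. It is impossible when $k\ge\sqrt n$, since any $n$ consecutive positions include at most $|A|^{\ell_0}\le n^{1/4}$ with $L_i\le\ell_0$. As $\hat H_{n,k}\le u$, we get $\|\hat H_{n,k}-F(\bar L)\|_2=o(\sqrt{V_{n,k}})$.

The function $F$ has Lipschitz constant $C/u$. By (13), we may therefore replace $F(\bar L)$ by $F(EL-m\Xi/H)$ with the same accuracy. Since $EL\sim\mu$,
$$F(EL-m\Xi/H)=\hat h_n+(1+o(1))\,\Xi+O\big(\min(|\Xi|,\Xi^2)\big).$$
The last term is $o(\sqrt{V_{n,k}})$ in $L^2$, by uniform integrability. This proves (ii).

*Part (i).* Here we assume only $a>1$. By (9),
$$u(\tilde H_{n,k}-\hat H_{n,k})=H^2\Big[\frac1k\sum_{i=1}^k\rho(L_i)-\rho(\bar L)\Big],\qquad u(\tilde h_n-\hat h_n)=H^2\big[E\rho(L)-\rho(EL)\big].$$
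By (7), $E[L;L>K]\to0$, and $\rho(L)\le L$ on that event. Together with (8) and Lemma 2, this shows that $\rho(L)$ and $\rho(\tau^*)$ are both within $o(1)$ of $M_m^2/(Hu)$ in $L^1$. It also shows that $\|L-\mu+M_m/H\|_1=o(\sqrt u)$. Hence $E\rho(L)\to\sigma^2/H^2$ and $\rho(EL)\to0$, which proves the first claim.

If $k/u\to\infty$, then $\bar L-\mu=-m\Xi/H+o_P(\sqrt u)=o_P(\sqrt u)$, so $\rho(\bar L)\to0$ in probability. The variables $\rho(\tau_i^*)$ are uniformly integrable functions of $X_i^{i+K-1}$. After truncation at any fixed level, their average has variance $O(K/k)$, by (1) with $p=1$. So their average tends to $\sigma^2/H^2$ in $L^1$, and so does the average of the $\rho(L_i)$. □

## 4 Sharpness and Bias

### 4.1 Proof of Theorem 2

Renewal examples for mixing limit theorems go back to Davydov [3]. The monotone coupling below is the one for decreasing hazard rates; see Brown [2].

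An interspike interval $\eta$ of $\mathcal R_a$ satisfies
$$P(\eta>j)=\prod_{i=1}^j\frac{i}{i+a+1}\asymp j^{-a-1}.$$
All spike probabilities lie strictly between 0 and 1, so $H>0$.

Take two independent stationary pasts and continue them with common uniform random variables. The copy that has been silent longer has the smaller spike probability. When it first spikes, the other copy does too, and they agree from then on. Hence $\beta(g)\le2P(X_1=\dots=X_g=0)=O(g^{-a})$.

Now fix $n$, and cut the sequence just after each spike that is preceded by $n$ zeros. A matched word cannot contain such a spike, since none of the preceding $n$ symbols is a 1. The match-lengths within a cycle are therefore functions of that cycle alone, and they are at most its length. The complete cycles after the first cut are independent and identically distributed. Each consists of a geometric number of intervals of length at most $n$, followed by one longer interval. So the cycle length $\Theta$ satisfies $P(\Theta>x)=O(x^{-a-1})$.

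Let $Y_i=L_i$ when $a=3$, and $Y_i=1/L_i$ when $a=1$. In both cases $0<EY_0<\infty$. Let $W$ be the sum of $Y_i-EY_0$ over one cycle, so that $EW=0$. With constants depending on $n$, we have $|W|\le C\Theta^2$ when $a=3$ and $|W|\le C\Theta$ when $a=1$. Thus $P(|W|>x)=O(x^{-2})$ in both cases.

If the cycle is a single interval of length $j$, its last $j-1$ match-lengths are $j-1,\dots,1$. So $|W|\asymp j^2$ when $a=3$ and $|W|\asymp j$ when $a=1$, for large $j$. In both cases $EW^2=\infty$.

It follows that $x^2P(|W|>x)/E[W^2;|W|\le x]\to0$. By the classical criterion, $W$ is in the domain of attraction of the normal law, with norming constants $b_k$ such that $b_k/\sqrt k\to\infty$. The number of cycles in $[1,k]$ is asymptotic to $k/E\Theta$, and the two incomplete cycles contribute $O_P(1)$. By Anscombe's theorem, $b_k^{-1}\sum_{i=1}^k(Y_i-EY_0)$ has a nondegenerate normal limit.

The same is then true of $(k/b_k)(\tilde H_{n,k}-\tilde h_n)$ when $a=1$, and, by the delta method, of $(k/b_k)(\hat H_{n,k}-\hat h_n)$ when $a=3$. The estimator therefore falls in any prescribed interval of length $O(k^{-1/2})$ with probability tending to zero. □

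### 4.2 Proof of Theorem 3

The sequence $EI_\ell-\ell H$ is nondecreasing and bounded by $EJ$, so $\mathcal E<\infty$. Put $U(v)=E\tau(v)=\sum_{\ell\ge0}P(I_\ell\le v)$.

*Step 1: occupation bounds.* Extend $S_l$ to all $l\in\mathbb Z$ by $S_{l+1}-S_l=f_l$. Let
$$\Gamma(v)=\#\{l:v\le S_l\le v+1\},\qquad Q_l=\#\{j:|S_j-S_l|\le1\}.$$
Fix $2<p<a'$. Both variables are in $L^p$, by Lemma 1(b) and the monotonicity of $S_l$. We have $\Gamma(v)\le Q_l$ for each $l$ counted by $\Gamma(v)$. Shifting each such $l$ to the origin gives
$$E\Gamma(v)^p\le\sum_lE[Q_l^{p-1};v\le S_l\le v+1]=E[Q_0^{p-1}\Gamma(-v-1)].$$
Hölder's inequality, applied for both $v$ and $-v-1$, yields $\|\Gamma(v)\|_p\le\|Q_0\|_p$.

For any random $T\ge0$, define
$$\mathcal N(v,T)=\#\{l:|S_l-v|\le T\}\le\sum_{r\in\mathbb Z}\Gamma(v+r)1\{T\ge|r|-1\}.$$
By Hölder's inequality and the exponential tail of $f_0$, for all $v$ and all events $F$,
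$$E[\mathcal N(v,T);F]\le C\sum_{r\ge0}P(F,\ T\ge r)^{1/2},\qquad\|\mathcal N(v,f_0)\|_2\le C.\tag{15}$$

In particular, the sum of $P(w)$ over words with $I(w)\in[v,v+1]$ is at most $E\mathcal N(v,1+J)\le C$. So at most $Ce^v$ words have $I(w)\le v$, and (5) gives $P(L<\tau(u-t))\le Ce^{-t}$.

Now let $T$ be the least integer $t\ge0$ with $\tau(u-t)\le L\le\tau(u+t)$. By the last bound and (6), $P(T>t)\le Ct^{-a}$ uniformly in $n$. Therefore
$$E|L-\tau(u)|\le E\mathcal N(u,T+J)\le C.\tag{16}$$

*Step 2: part (i).* For $v\ge0$, let $\nu=\min\{\ell\ge0:S_\ell>v\}$. Then $E|\tau(v)-\nu|\le E\mathcal N(v,J)\le C$.

We use Gordin's decomposition [8]. By (4) with $p=2$, the variables $E[S_N-NH|\mathcal F_{-1}]$ are bounded in $L^2$. Let $\zeta_0$ be a weak limit point of their Cesàro means, and let $\zeta_j$ be its shifts. Then $\zeta_0=E[f_0-H+\zeta_1|\mathcal F_{-1}]$, so the variables $f_j-H+\zeta_{j+1}-\zeta_j$ are martingale differences. Optional stopping applies, because $\sum_jP(\nu>j)^{1/2}<\infty$. It gives
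$$E[S_\nu-H\nu+\zeta_\nu-\zeta_0]=0.$$
Put $Y_j=f_j+|\zeta_{j+1}|$. Shifting $j$ to the origin and using (15),
$$EY_{\nu-1}=\sum_{j\ge0}E[Y_j;S_j\le v<S_j+f_j]\le E[Y_0\,\mathcal N(-v,f_0)]\le C.$$
Since $0<S_\nu-v\le f_{\nu-1}$, we obtain $U(v)=v/H+O(1)$ for $v\ge0$. By (16), $EL=\mu+O(1)$, and so
$$u(\hat h_n-H)=-H^2(EL-\mu)+o(1).\tag{17}$$
Together with Theorem 1(i), this proves part (i).

*Step 3: exponential approximation.* We show that
$$EL=\sum_wP(w)\big(1-e^{-nP(w)}\big)+o(1),\tag{18}$$
where the sum is over all finite words, including the empty one. The blocking argument is standard for return times; see [1].

Let $P_r(w)=P(X_0^{|w|-1}=w,\ L^r>|w|)$, so that $EL=\sum_wP_n(w)$. First consider words with $|I(w)-u|>t$, and compare their terms on both sides of (18) with $P(w)1\{I(w)\le u\}$. By Step 1, the total errors are at most $E[\mathcal N(u,T+J);T>t]$ and $Ce^{-t}$. Both tend to zero as $t\to\infty$, uniformly in $n$.

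Fix $t$ and consider the other words. There are $O(n)$ of them, and by Lemma 1(b) those of length at least $K$ contribute $o(1)$. Let $w$ be one of the rest.

Put $b=\lfloor n^{0.9}\rfloor$, $g=\lfloor n^{0.8}\rfloor$ and $q=\lfloor n/(b+g)\rfloor$. Place $q$ blocks of $b$ positions in the window, separated from each other and from the origin by gaps of $g$ positions. Let $\pi$ be the probability that $w$ starts in a given block. The window has $O(n^{0.9})$ positions outside the blocks, and $q\beta(g-K)=o(1/n)$. Hence, uniformly in $w$,
$$P(w)-P_n(w)=P(w)(1-\pi)^q+O(P_g(w))+o(1/n).$$
Splitting according to the first occurrence in a block gives $0\le bP(w)-\pi\le bP_b(w)$. Therefore
$$P(w)-P_n(w)=P(w)e^{-nP(w)}+O(P_b(w))+o(1/n).$$
The sum of $P_b(w)$ over these words is at most $E[\mathcal N(u,t+J);L^b>\tau(u-t-1)]$. This tends to zero by (6) and (15), because $u-\log b\to\infty$. Thus (18) holds.

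The argument is unchanged if $n$ in the exponent of (18) is replaced by any real $e^v\in[n,n+1)$. Let $G$ be minus the logarithm of a standard exponential variable, so that $EG=\gamma$. Then (18) says
$$EL^{\lfloor e^v\rfloor}=EU(v+G)+o(1).\tag{19}$$

*Step 4: part (ii).* We have $\int_0^xU(v)\,dv=\sum_\ell E(x-I_\ell)^+$. Put $y_\ell=x-EI_\ell$ and $d_\ell=E(x-I_\ell)^+-y_\ell^+$. Since $EI_\ell=\ell H+\mathcal E+o(1)$,
$$\sum_\ell y_\ell^+=\frac{x^2}{2H}+x\Big(\frac12-\frac{\mathcal E}H\Big)+o(x).$$
Also $d_\ell=E\big(\pm(I_\ell-EI_\ell)-|y_\ell|\big)^+$, where the sign is that of $y_\ell$. Lemma 1(b), now with $4<p<2a$, gives
$$0\le d_\ell\le C\sqrt\ell\,\min\big(1,(\sqrt\ell/|y_\ell|)^{p-1}\big).$$
So the terms with $|y_\ell|>R\sqrt x$ contribute at most $CR^{2-p}x+o(x)$. For the others, $(I_\ell-EI_\ell)/\sqrt x$ converges in law to $Z\sim N(0,\sigma^2/H)$, with bounded $p$th moments. Passing to a Riemann sum and letting $R\to\infty$,
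$$\frac1x\sum_\ell d_\ell\to\frac2H\int_0^\infty E(Z-y)^+\,dy=\frac{\sigma^2}{2H^2}.$$
Thus the bounded function $U(v)-v/H$, $v\ge0$, has Cesàro limit $1/2-\mathcal E/H+\sigma^2/(2H^2)$. By (19) and dominated convergence, $EL-\mu$ has logarithmic average $(\kappa+\sigma^2/2)/H^2$. Part (ii) follows from (17) and Theorem 1(i).

*Step 5: part (iii).* By (13), $\mathrm{Var}(\sum_{i=1}^k\phi(L_i))\le Cku^2$ for all $k$. By the Rademacher-Menshov argument, the maximum of the centered sums over $k\le2^r$ has second moment at most $C(r+1)^22^ru^2$.

Take $n_j=\lceil e^j\rceil$ and sum Chebyshev's inequality over dyadic ranges of $k$. At window length $n_j$, this gives
$$P\Big(\sup_{k\ge(j-1)^4}\Big|\frac1k\sum_{i=1}^k\phi(L_i)-E\phi(L)\Big|>1\Big)\le\frac{C(\log j)^2}{j^2}.$$
By the Borel-Cantelli lemma and part (i), with probability one and uniformly in these $k$, the average of $1/L_i^{n_j}$ is $H/j+O(j^{-2})$. If $a>3$, the average of $L_i^{n_j}$ is likewise $j/H+O(1)$. Both averages are monotone in the window length, which extends the bounds to $n_j\le n\le n_{j+1}$. □

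### 4.3 Proof of Corollary 1

For a stationary ergodic process, $(\log r)/L^r\to H$ with probability one [17], and $E\sup_r(\log r)/L^r<\infty$ [7, Lemma 2.2]. As in [7], apply the ergodic theorem to $\sup_{r\ge R}|(\log r)/L^r-H|$ and let $R\to\infty$. This shows that $\tilde H_{r,k}\to H$ with probability one as $\min(r,k)\to\infty$. The weight $96s(s-3/4)$ integrates to 1, so $\check H_{n,k}\to H$.

Under (M$_a$) with $a>2$, Theorem 3 gives $\tilde h_{\lfloor e^v\rfloor}=H+b(v)/v$, where $b$ is bounded and has a Cesàro limit. Since $\int_{1/2}^1(s-3/4)\,ds=0$,
$$u(E\check H_{n,k}-H)=96\int_{1/2}^1(s-\tfrac34)\,b(su)\,ds\to0.$$
If $k/u\to\infty$, then at each window length involved, $\Xi$ is within $C\sqrt u/k=o(k^{-1/2})$ of $k^{-1}\sum_{j=1}^k\xi_j$ in $L^2$. Integrating (14) and using Lemma 1(c) proves the last claim. □

## 5 Results for Simulated Data

We ran no new simulations, but the formulas can be compared with Tables 2 and 3 of [6], where $n=3{,}590{,}000$ and $k=10{,}000$. For the independent process we use spike probability 0.02 per bin, which matches the entropy reported there. The Markov chain changes state with probability 0.9. The comparison is only illustrative, since it inserts logarithmic averages at a single finite $n$.

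| Process | $H$ | $\hat H$: formula / reported | $\tilde H$: formula / reported | $\sigma/\sqrt k$ | Bootstrap error of $\hat H$, $\tilde H$ |
|---|---|---|---|---|---|
| Independent | 7.07 | 6.07 / 6.27 | 7.49 / 7.96 | 0.39 | 0.28, 0.47 |
| Markov | 23.45 | 21.83 / 21.89 | 23.91 / 24.25 | 0.48 | 0.44, 0.52 |

Table 1: Values in bits per 50ms. The reported estimates are means of the five realizations in [6].

The formulas reproduce the opposite signs of the two biases and the size of the bootstrap errors. They underestimate the bias of $\tilde H$ at this window length.

## 6 Concluding Remarks

Under (M$_a$) with $a>3$, the two estimators have the same leading random error, and their centerings differ by $(\sigma^2+o(1))/\log n$. The advantage of $\tilde H_{n,k}$ lies in its response to long silences. A silence of length $j$ moves the sum of match-lengths by order $j^2$, but moves the sum of their reciprocals only by order $j$. This accounts for the critical exponents 3 and 1.

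We do not know whether the condition $a>2$ in Theorem 3 can be weakened. We have also identified the bias coefficients only in logarithmic average. The corresponding terms for suffix trees can oscillate even for memoryless sources [11], so ordinary convergence is likely to need an arithmetic condition.
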